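# THE COST OF EXACT MODEL SELECTION WITH CATEGORIAL EFFECT MODIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear model with $p$ covariates and an effect modifier with $k$ levels, fusion and selection of coefficients generate a very large number $M$ of candidate models. We ask how much of their enumeration can be avoided, taking the error variance as known and ignoring polynomial factors in the input length. Under the randomized Exponential Time Hypothesis, minimizing AIC or BIC takes worst-case time $M^{\Omega(1)}$ for every fixed $p\ge1$, whether the modifier is nominal or ordinal. So does identifying a true model that is far from all competitors of at most its dimension. The hard designs are nearly collinear and their entries have polynomially many digits. For nominal modifiers we also give an exact algorithm with running time $(\kappa\log k)^{O(pk)}$, where $\kappa$ is the condition number. This is $M^{o(1)}$ if $\kappa=k^{o(1)}$. With one covariate, the nominal lower bound for AIC and BIC already holds at $\kappa=k^{40}$.

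**Key words and phrases:** Categorial predictors, computational lower bounds, fusion of categories, information criteria, varying-coefficient models.

## 1. Introduction

If the effect modifier of a varying-coefficient model (Hastie and Tibshirani (1993)) is categorial, $u\in\{1,\dots,k\}$, each level $r$ has its own regression

$$y=\beta_{0r}+x_1\beta_{1r}+\cdots+x_p\beta_{pr}+\epsilon .$$

Selecting a model means deciding, separately for each $j$, which of $\beta_{j1},\dots,\beta_{jk}$ coincide and, for $j\ge1$, which vanish. Gertheiss and Tutz (2012) counted the possibilities. For nominal $u$ their formula (1.1) can be written with Bell numbers as

$$M(p,k)=B_kB_{k+1}^{\,p}. \tag{1.1}$$

Because of this number they replaced the comparison of all models by a fusion penalty. They showed that an adaptive version finds the true model with probability tending to one when $p$ and $k$ are fixed. Ollier and Viallon (2017) motivate penalization by a similar count.

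A count, however, is not a lower bound. For $p=0$ there are $B_k$ models, yet dynamic programming solves such fusion problems exactly (Behdin et al. (2026); see Stokell, Shah and Tibshirani (2021) for a related penalty). If all coefficients must share one partition of the levels, a recursion over subsets needs about $3^k$ steps for fixed $p$. More general exact fusion problems have been attacked by mixed integer programming, with recovery guarantees for the global optimum (Wang et al. (2024); Behdin et al. (2026)). The familiar hardness results concern subset selection (Natarajan (1995); Zhang, Wainwright and Jordan (2014); Foster, Karloff and Thaler (2015)). They need many covariates, and a problem with $2^D$ subsets of $D$ coefficients cannot explain the superexponential growth of (1.1).

Here it is shown, under the randomized Exponential Time Hypothesis, that the count gives the worst-case cost of exact selection up to a constant factor in the exponent. With a single covariate this cost is $k^{\Theta(k)}$ for nominal and $2^{\Theta(k)}$ for ordinal modifiers. For nominal modifiers we also show that enumeration can be beaten by more than any power if the condition number is $k^{o(1)}$. We know of no earlier result of either kind for this model.

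A small ordinal example indicates the source of the difficulty. Suppose there are five levels, and intercept and slope are well determined on the first and the last. In between, the covariate is almost constant at 1, so only their sum is seen. Let the sum rise by 3, 5, 6 and 7, and let the slope rise by 11 in total. The sparsest model assigns the rises 5 and 6 to the slope and the others to the intercept. Finding it is a subset sum problem. With nominal levels, permutations take the place of subsets.

Section 2 fixes the setting. The lower bound is stated in Section 3, the role of the condition number is examined in Section 4, and Section 5 discusses limitations. All proofs are collected in the Appendix.

## 2. Exact Model Selection

### 2.1. Nominal and ordinal models

Write $y=Z\beta^*+\epsilon$, where $Z$ is the fixed $n\times(p+1)k$ design matrix and $\epsilon\sim N(0,I)$. A *model* $\mathcal M$ is a subspace defined by constraints $\beta_{jr}=\beta_{js}$ and, for $j\ge1$, $\beta_{jr}=0$. For ordinal $u$ only $s=r-1$ is admitted. For $p\ge1$ the number $M$ of models satisfies

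$$\log M\asymp pk\log k\quad\text{(nominal)},\qquad \log M\asymp pk\quad\text{(ordinal)}.$$

Let $\mathcal M(\beta)$ be the smallest model containing $\beta$, and $df(\beta)$ its dimension. The criterion is

$$IC_\lambda(\mathcal M)=\min_{\beta\in\mathcal M}\|y-Z\beta\|^2+\lambda\dim\mathcal M. \tag{2.1}$$

AIC has $\lambda=2$, and BIC has a rational approximation to $\log n$.

We call $(Z,\beta^*)$ *well separated* if $Z$ has full column rank and

$$\|Z(\beta-\beta^*)\|\ge2^n$$

for all $\beta$ in all models $\mathcal M\ne\mathcal M(\beta^*)$ with $\dim\mathcal M\le df(\beta^*)$. Such a problem is statistically easy. If $n\ge4$ and $\|\epsilon\|<n$, the true model is the unique minimizer of (2.1) with $\lambda=n^2$. Indeed, larger models lose through the penalty, and the others have a residual sum of squares above $(2^n-n)^2\ge n^2(n+1)$.

### 2.2. Computational setting

Inputs are rational numbers, $L$ is their total length in bits, and algorithms may be randomized. Random responses are recorded to a number of binary places that is a fixed polynomial in $n$. Complete enumeration takes time $M\cdot L^{O(1)}$.

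The lower bounds use the randomized form of the Exponential Time Hypothesis (Impagliazzo and Paturi (2001)).

**(ETH)** There is $c>0$ such that no randomized algorithm decides satisfiability of 3-CNF formulas in $\nu$ variables in time $O(2^{c\nu})$ with error probability at most $1/3$.

## 3. A Lower Bound for General Designs

In the following, $p\ge1$ is fixed or, more generally, a nondecreasing function of $k$ that is computable in time polynomial in $k$ and satisfies $p(k+1)\le2p(k)$.

**Proposition 1.** *Assume ETH. There is $\delta>0$, not depending on $p$, such that the following holds for nominal and for ordinal $u$. For no constant $C$ does an algorithm with running time $O(M^\delta L^C)$ achieve either of the following on all balanced designs of full column rank with $k$ large:*

(a) *it returns $\mathcal M(\beta^*)$ with probability at least $1/2$ whenever $(Z,\beta^*)$ is well separated;*

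(b) *it returns a minimizer of AIC with probability at least $1/2$ for every $y$.*

*The same holds with BIC in place of AIC.*

Part (a) limits how far the selection consistency of Gertheiss and Tutz (2012, Proposition 2) can be extended. Enumeration is consistent uniformly over well separated problems, for any growth of $k$. No choice of penalty, weights or search strategy has this property in time $M^{o(1)}L^{O(1)}$. Part (b) remains true if the error variance is estimated; see the end of the proof.

For nominal $u$, a formula of size $N$ has to be compressed into $O(N/\log k)$ coefficients. It is first turned into one equation $\sum a_iv_i=t$, in which given numbers $v_i$ must be put in the right order. Some levels of $u$ then lay out a chain of positions. Each of the others carries one number and has to fuse its intercept and slope with those of one position. The fused coefficients accumulate the partial sums of the equation.

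The closest earlier construction is that of Socała (2016), who compressed satisfiability into weights of perfect matchings. There every pair of vertices has its own weight, whereas our regression needs weights of the product form $a_iv$. We obtain these by Chinese remaindering, which Chen (2018) used to shorten inner products. Grouping by a coloring appears in Cygan et al. (2017). The use of randomization to make a solution a permutation appears in Lokshtanov, Marx and Saurabh (2018).

## 4. The Role of the Condition Number

The designs behind Proposition 1 are nearly collinear. For nominal $u$, a large condition number cannot be avoided.

**Proposition 2.** *Let $u$ be nominal, $p\ge1$, $k\ge3$ and $\lambda>0$. If $Z^TZ$ is nonsingular with condition number at most $\kappa$, a deterministic algorithm finds all minimizers of* (2.1) *in time $(\kappa\log k)^{O(pk)}L^{O(1)}$.*

No assumption is made on $y$, and the implied constants are absolute. The proof shows that an optimal model can be described, given the data, with $O(\log(\kappa\log k))$ bits per coefficient. An arbitrary model needs about $\log k$.

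For $\kappa=k^{o(1)}$ the running time is $M^{o(1)}L^{O(1)}$. This does not extend to all polynomial condition numbers.

**Proposition 3.** *Assume ETH, and let $u$ be nominal and $p=1$. There is $\delta>0$ such that, for no constant $C$, an algorithm with running time $O(M^\delta L^C)$ minimizes AIC with probability at least $1/2$ on all data sets with eight observations per level and with $Z^TZ$ of condition number at most $k^{40}$. The same holds for BIC.*

In particular, for $p=1$ the exponent $O(k)$ in Proposition 2 cannot be replaced by $o(k)$ unless ETH fails.

## 5. Summary and Discussion

Under ETH, complete enumeration can be improved at most polynomially in the worst case, as soon as one slope and the intercept may be fused in different ways. For nominal modifiers a much larger saving is possible when the design is well conditioned.

The results have several limitations. The constant $\delta$ is small, and the algorithm of Proposition 2 is not meant for practice. All hard instances use numbers with polynomially many digits. In Proposition 3 competing models may be almost tied, so it says nothing about approximate minimization. The exponent 40 has not been optimized. Whether every positive power of $k$ would do, and whether the factor $\log k$ in Proposition 2 is needed, are left open.

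## Appendix

A *system of size $N$* consists of at most $N$ linear equations with integer coefficients in at most $N$ unknowns from $\{0,1\}$. Each equation contains at most five unknowns, each unknown occurs in one to three equations, and the two sides of an equation never differ by more than 4.

Equations of this kind can be *merged* by multiplying them by $1,5,5^2,\dots$ and adding. The sum is equivalent to the original equations, because the first nonzero difference is not divisible by 5.

**Lemma 1.** *Under ETH there is $c_0>0$ such that no algorithm with running time $O(2^{c_0N})$ solves every uniquely solvable system of size $N$ with probability at least $1/2$.*

**Proof.** We use two published results.

- If 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, then so can all 3-CNF formulas (Calabro et al. (2008)).
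- For each $\varepsilon>0$, a 3-CNF formula can be rewritten in time $2^{\varepsilon\nu}\nu^{O(1)}$ as an equivalent disjunction of at most $2^{\varepsilon\nu}$ such formulas in the same variables, each with at most $C_\varepsilon\nu$ clauses (Impagliazzo, Paturi and Zane (2001)).

Apply the second result to a formula with at most one satisfying assignment. In each resulting formula, give every occurrence of a variable its own unknown and equate consecutive occurrences. Replace each clause by the equation "sum of its literals $=1+s+2s'$", with new unknowns $s,s'$. A uniquely satisfiable formula becomes a uniquely solvable system of size $5C_\varepsilon\nu$.

If the lemma failed for every $c_0$, solving these systems and checking the answers would decide the formula in time $2^{(\varepsilon+5c_0C_\varepsilon)\nu}\nu^{O(1)}$. The exponent can be made arbitrarily small, so the first result contradicts ETH. ∎

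A *permutation equation* has positions $1,\dots,m$ in consecutive blocks of length $\mu$, with $g(i)=\lceil i/\mu\rceil$ the block of $i$. It is given by positive integers $a_i$, an integer $t$, and a set $V_g$ of $\mu$ integers for each block. An *arrangement* $(v_1,\dots,v_m)$ lists each $V_g$ in block $g$ in some order. It is a solution if $\sum a_iv_i=t$.

**Lemma 2.** *Let $b\ge2$, $\mu=2^b$, $G\ge6b^3$ and $N\le bG\mu/60$. From a uniquely solvable system of size $N$ one can generate, in randomized time polynomial in $m=8G\mu$, a permutation equation with $m$ positions and block length $\mu$. It has at most one solution, and has one with probability at least $e^{-m}/2$. That solution yields the solution of the system in polynomial time.*

**Proof.** *Layout.* Split the equations into groups $e=1,\dots,b$ of at most $\lceil N/b\rceil\le G\mu/30$ equations. The *type* of an unknown is the set of groups in which it occurs. There are at most $b^3$ types. Cut the unknowns of each type into bundles of $\mu$, with at most one incomplete bundle per type.

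A group belongs to the types of at most $G/6+b^3\le G/3$ bundles, and a type has at most three elements. Hence the bundles can be colored greedily with $G$ colors so that bundles of one color have disjoint types. Each color has at most $b$ bundles. Write them as columns of a $\mu\times b$ array, and fill the empty cells with new unknowns. For each new unknown in column $l$, put the equation setting it to zero into a new group $b+l$.

Stack the $G$ arrays as blocks, with rows $\xi_i\in\{0,1\}^b$, $i\le G\mu$. There are now $2b$ groups of at most $G\mu$ equations. Group $e$ involves at most one column $l(g,e)$ of block $g$, and we take $l(g,b+l)=l$. Finally, replace each unknown by its complement independently with probability $1/2$. The solution is then a uniformly distributed array.

*Chinese remaindering.* Merge group $e$ into one equation

$$\sum_i c_{ei}\,\xi_{i,l(g(i),e)}=t_e .$$

Its sides differ by less than $5^{G\mu}$, so it holds if and only if it holds modulo $P_e=1+e\,(2b)!\,5^{G\mu}$. These moduli are pairwise coprime: a prime dividing two of them divides their difference, hence $(2b)!\,5^{G\mu}$, which is impossible. Since $P_e\le8^{G\mu}$, their product $P$ is at most $\mu^{6G\mu}$.

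Choose $a_i\in[1,P]$ and $t_0,\phi_g(w)\in[0,P)$, for $w\in\{0,1\}^b$, such that for all $e$

$$a_i\equiv c_{ei},\qquad t_0\equiv t_e,\qquad \phi_g(w)\equiv w_{l(g,e)}\pmod{P_e}.$$

The groups $b+1,\dots,2b$ make $\phi_g$ injective. Let $V_g$ be its range. An array solves the system if and only if

$$\sum_{i\le G\mu}a_i\phi_{g(i)}(\xi_i)=t_0+PQ$$

for an integer $Q$. In that case $0\le Q<G\mu P\le E:=\mu^{7G\mu}$.

*The quotient.* Append $7G$ blocks with $V_g=\{0,\dots,\mu-1\}$ and coefficients $P,P\mu,\dots,P\mu^{7G\mu-1}$. Put $t=t_0+PR$, with $R$ independent and uniform on $\{0,\dots,2E-1\}$.

Reduction modulo $P$ shows that the first $G\mu$ entries of any solution encode the solution of the system. The other entries are the base-$\mu$ digits of $R-Q$. So there is at most one solution. It exists if the rows $\xi_i$ are distinct within blocks and $R-Q$ is one of the $(\mu!)^{7G}$ integers in $[0,E)$ whose digits are distinct within blocks. This has probability $\frac12(\mu!/\mu^\mu)^{8G}\ge e^{-m}/2$. ∎

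**Proof of Proposition 1.** From an equation with a unique solution we construct a nonsingular design with $p+1$ observations per level, and a vector $y^0$, with the following property.

> (A) There is $\beta^*$ with $\|y^0-Z\beta^*\|\le1/10$ such that $df(\beta)\le df(\beta^*)$ and $\|y^0-Z\beta\|\le2^n+1$ imply $\mathcal M(\beta)=\mathcal M(\beta^*)$. The solution can be read off $\mathcal M(\beta^*)$.

*Specifying a level.* We give affine forms $f_0,\dots,f_p$ in the coefficients of the level, with independent linear parts. Only $f_0$ contains the intercept, with factor one. Then $f_0,f_0+f_1,\dots,f_0+f_p$ each have the form $\beta_0+\sum x_j\beta_j-y$, and so define $p+1$ observations with a nonsingular design. If $\|y^0-Z\beta\|\le2^n+1$, all forms are at most $H=2^{n+2}$ in absolute value.

Let $h=\lfloor(p+1)/2\rfloor$ and form the pairs $(\alpha,\alpha')=(\beta_{2c},\beta_{2c+1})$, $c=0,\dots,h-1$. If $p$ is even, every level also gets the form $\beta_p$, and $\beta^*_p=0$. Let $A\ge2$ bound the number $m$ of terms and the absolute values of all numbers in the equation. Put

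$$S=4A^2H,\quad \eta=\frac1{10nSA^3},\quad \rho=\frac{2AH}{\eta},\quad W=4\rho,\quad \eta'=\frac1{40nA^2W}.$$

*Nominal construction.* Take a permutation equation with $m=hm'$, where $\mu$ divides $m'$ and $2m'\le k$. Pair $c$ is responsible for positions $cm'+1,\dots,(c+1)m'$. Let $o_i=Wi$ and $o_i'=W(i+2mg(i))$. There are three kinds of forms.

1. A *value* $v\in V_g$ has the forms $\alpha-\alpha'+2mgW+Sv$ and $\eta'\alpha'$, in the pair responsible for block $g$.
2. *Link* $i$, for $i<m$, has the forms $\alpha-o_{i+1}-(a_i/a_{i+1})(\alpha'-o_i')$ and $\eta(\alpha'-o_i')$. Here $\alpha'$ belongs to the pair of position $i$, and $\alpha$ to that of position $i+1$.
3. The *ends* are $\alpha-o_1$ in the first pair and $\alpha'-o_m'-St/a_m$ in the last.

Each of $m'$ levels carries one value for every pair. Each of $m'-1$ further levels carries one link within every pair. Every remaining level carries both ends and the $h-1$ links between different pairs.

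For the solution $v$, let $s_i=a_1v_1+\dots+a_iv_i$, so that $|s_i|\le A^3$. Put

$$\alpha_i=o_i+Ss_{i-1}/a_i,\qquad \alpha_i'=o_i'+Ss_i/a_i .$$

Define $\beta^*$ by giving $(\alpha_i,\alpha_i')$ to the value $v_i$, $(\alpha_{i+1},\alpha_i')$ to link $i$, and $(\alpha_1,\alpha_m')$ to the ends. Forms with a factor $\eta$ or $\eta'$ are at most $1/(10n)$ in absolute value, and the others vanish. Thus $\|y^0-Z\beta^*\|\le1/10$ and $df(\beta^*)=2m$.

Now let $\beta$ be as in (A). The links and ends force the relevant coefficient to take a value within $\rho$ of each $o_i$ and each $o_i'$. These $2m$ windows exclude zero and are disjoint. Since $df(\beta)\le2m$, each holds exactly one value, say $o_i+d_i$ or $o_i'+d_i'$, and no other nonzero values occur.

Consider the coefficients of a value $v\in V_g$. They are within $\rho$ of some $o_i$ and $o'_{i'}$, where the index 0, with $o_0=o_0'=g(0)=0$, stands for a zero coefficient. Hence

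$$|o'_{i'}-o_i-2mgW|\le2\rho+SA+H<W.$$

The left side is a multiple of $W$ and therefore zero. As $|i-i'|\le m$, this gives $i=i'$ and $g(i)=g$. Consequently $|d_i-d_i'+Sv|\le H$. Because $S>2H$, different elements of $V_g$ occupy different positions, and we obtain an arrangement $v$. For it,

$$S\Big(\sum_i a_iv_i-t\Big)=\sum_i a_i(d_i-d_i'+Sv_i)-\sum_{i<m}(a_{i+1}d_{i+1}-a_id_i')-a_1d_1+(a_md_m'-St).$$

The right side is at most $(2m+1)AH<S$ in absolute value. So $v$ is the unique solution, and $\beta$ has the same fusions and zeros as $\beta^*$. The fusions show the position of each value, which proves (A).

*Ordinal construction.* Take a uniquely solvable system of size at most $m=h(k-1)$. Add unknowns set to zero until there are $m$, and merge all equations into

$$\sum_{c=0}^{h-1}\sum_{r=2}^k w_{cr}\xi_{cr}=t .$$

By uniqueness, every $w_{cr}$ is nonzero. On level 1 each pair has the forms $\alpha-W$ and $\alpha'-W$. On level $r\ge2$ pair $c$ has

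$$\alpha+\alpha'-2W-S(w_{c2}+\dots+w_{cr})\qquad\text{and}\qquad\eta(\alpha'-W).$$

On level $k$ the second form of the first pair is replaced by $\sum_c(\beta_{2c+1}-W)-St$.

Define $\beta^*$ by starting at $(W,W)$ and adding $Sw_{cr}$ on level $r$, to $\alpha'$ if $\xi_{cr}=1$ and to $\alpha$ otherwise. Again $\|y^0-Z\beta^*\|\le1/10$, and $df(\beta^*)=2h+m$.

For $\beta$ as in (A), all paired coefficients are within $AH/\eta+2H+2SA^2\le\rho$ of $W$, and hence nonzero. From level $r-1$ to $r$, the sum $\alpha+\alpha'$ changes by $Sw_{cr}$ up to an error of $2H<S$. So at least one member of each pair changes, and $df(\beta)\le2h+m$ forces exactly one to change. It also forces an unpaired coefficient to vanish. Let $\xi_{cr}$ indicate that $\alpha'$ changes. The replaced form gives

$$S\Big|\sum w_{cr}\xi_{cr}-t\Big|\le(2m+h+1)H<S.$$

Thus $\xi$ is the solution, and (A) follows.

*Running time.* Let a uniquely solvable system of large size $N$ be given. In the nominal case use Lemma 2 with

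$$b=\lfloor\tfrac12\log_2k\rfloor,\qquad G=h\lfloor k/(16\mu)\rfloor .$$

For large $k$ we have $G\ge6b^3$, the conditions on $m'$ hold, and $bG\mu/60\ge c_1pk\log k$ with an absolute $c_1>0$. Choose the least $k$ with $c_1pk\log k\ge N$. In the ordinal case choose the least $k$ with $p(k-1)/2\ge N$.

In both cases $k\to\infty$ with $N$. The growth condition on $p$ gives $M\le2^{c_2N}$ with an absolute $c_2$. The data are computed in time polynomial in $N$. Property (A) always holds in the ordinal case, and holds with probability at least $e^{-m}/2=2^{-o(N)}$ in the nominal case.

Suppose (A) holds. Then $(Z,\beta^*)$ is well separated, and $N(y^0,I)$ is within $1/20$ of $N(Z\beta^*,I)$ in total variation. Rounded draws from $N(y^0,I)$ can be simulated in polynomial time with a further error of $1/20$. Given such a draw, an algorithm as in (a) returns $\mathcal M(\beta^*)$ with probability at least $2/5$.

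For (b), use $y=y^0$ and any $\lambda\in[1,n]$. The model $\mathcal M(\beta^*)$ has criterion at most $1/100+\lambda\,df(\beta^*)$. Larger models lose through the penalty, and all others have a residual sum of squares above $4^n$. So $\mathcal M(\beta^*)$ is the unique minimizer.

Repeating the procedure $2^{o(N)}$ times and checking the answers solves the system with probability at least $1/2$ in time $2^{(c_2\delta+o(1))N}$. For $\delta<c_0/c_2$ this contradicts Lemma 1.

If the variance is estimated, replace each observation by two with responses $y_i^0\pm1$. Up to a constant the criterion becomes $2n\log(1+\mathrm{RSS}/n)+\lambda\dim\mathcal M$, with RSS referring to $y^0$. The same comparison applies, since $2n\log(4^n/n)\ge2n^2$. ∎

**Proof of Proposition 2.** Let $D=(p+1)k$. Divide the criterion by $\lambda$ and rescale $\beta$ by a suitable power of two. The task is then to find $\mathcal M(\beta)$ for all minimizers of

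$$F(\beta)=(\beta-z)^T\Gamma(\beta-z)+df(\beta),\qquad I\preceq\Gamma\preceq\kappa I .$$

Here $z$ is the rescaled least squares estimate, and $\kappa$ is now an integer within a constant factor of the actual condition number.

Fix a minimizer $\beta$, put $\gamma=\Gamma(\beta-z)$, and write $i=(j,r)$ for indices. A *cluster* is a maximal set of indices with the same $j$ and the same coefficient, not counting zeros for $j\ge1$. Optimality has three consequences.

(i) We have $\|\beta-z\|_1\le D$, because $F(\beta)\le F(z)\le D$. Also $|\gamma_i|\le\sqrt\kappa$, because subtracting $\gamma_i/\kappa$ from $\beta_i$ lowers the quadratic by at least $\gamma_i^2/\kappa$ and raises $df$ by at most one.

(ii) The $\gamma_i$ sum to zero over each cluster $K$, since $K$ can be shifted. Moving $K$ by $s$ therefore costs at most $\kappa|K|s^2$. Merging saves one, so all other cluster values for the same $j$ are at distance at least $(\kappa|K|)^{-1/2}$.

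(iii) No cluster value for the same $j$ lies strictly between $\beta_i$ and $\beta_i-2\gamma_i/\kappa$. Moving $\beta_i$ there would lower the quadratic without raising $df$.

Let $T=\lceil\log_2(\kappa k)\rceil$. A cluster is *small* if it has at most $T$ members, and *large* otherwise. The *class* of an index in a large cluster is the largest $\ell\in\{0,\dots,T\}$ with $|\gamma_i|\le\kappa2^{-\ell}$.

We describe $\mathcal M(\beta)$ in four parts. For counting, note that at most $(2e(1+R/d))^d$ vectors in $\mathbb Z^d$ have $\ell_1$-norm at most $R$, and that this bound increases with $d$.

*Part 1.* For each index, record whether it is a zero, belongs to a small cluster, or has class $\ell$. There are at most $(T+3)^D$ possibilities.

*Part 2.* For indices in small clusters, record the integer nearest to $8\kappa T(\beta_i-z_i)$. This locates $\beta_i$ within $1/(16\kappa T)$, which by (ii) determines the small clusters. By (i) there are $(\kappa T)^{O(D)}$ possibilities.

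*Part 3.* Mark one representative $i$ of each large cluster. Record the set of classes that occur in its cluster and the integer nearest to $2^{T+3}(\beta_i-z_i)$. This gives the cluster value within $2^{-T-4}$. There are at most $D/T$ large clusters, so by (i) there are $2^{O(D)}$ possibilities.

*Part 4.* It remains to assign indices to large clusters. We do so for $\ell=0,\dots,T$ in turn. Let $\tilde\beta$ minimize the quadratic subject to three constraints: the zeros vanish, the small clusters are fused, and indices of class below $\ell$ are fixed at the approximate values of their clusters. This vector can be computed from what has been recorded.

Let $\beta^\circ$ be $\beta$ with the entries of class below $\ell$ replaced by those approximations, and put $\Delta=\beta^\circ-\tilde\beta$. Since $\Delta$ is a feasible direction, $\Delta^T\Gamma(\tilde\beta-z)=0$. Hence

$$\|\Delta\|^2\le\Delta^T\Gamma\Delta=\Delta^T\gamma+\Delta^T\Gamma(\beta^\circ-\beta)\le2\kappa2^{-\ell}\sqrt D\,\|\Delta\| .$$

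In the last step, only indices of class at least $\ell$ contribute to $\Delta^T\gamma$, by (ii).

For each $i$ of class $\ell$, record the integer nearest to $2^{\ell+3}\Delta_i$. This locates $\beta_i$ within $2^{-\ell-4}$. Consider the large clusters for the same $j$ in which class $\ell$ occurs and whose approximate value is within $2^{-\ell-3}$ of this location. They include the cluster of $i$, and their true values lie in an interval shorter than $2^{-\ell}$.

If $\ell<T$, each of them has a gap longer than $2^{-\ell}$ on one side, by (iii), so there are at most two. If $\ell=T$, there is only one, by (ii). One further bit thus identifies the cluster of $i$. Over all classes, the recorded integers have $\ell_1$-norm at most $16\kappa(T+1)D+D$. This gives $(\kappa T)^{O(D)}$ possibilities.

Altogether there are $(\kappa T)^{O(D)}=(\kappa\log k)^{O(pk)}$ descriptions. Decode each in polynomial time, discard those that fail, and compare (2.1) on the resulting models. ∎

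**Proof of Proposition 3.** Generate a permutation equation as in the proof of Proposition 1, with $p=1$. It suffices to construct data, with a number of levels proportional to the number of positions, such that every minimizer of (2.1) reveals a solution if one exists. Assume that one exists.

*Normalization.* Let the integer $B$ exceed $2|v|$ for all set elements $v$, and $|\sum a_iv_i-t|$ for all arrangements. Add $2Bl$ to the $l$th element of each $V_g$. For each block, append a twin with the same coefficients and the set $\{-2B,\dots,-2B\mu\}$. A solution extends by ordering twins alike. Conversely, reduction modulo $B$ turns a new solution into an old one.

Let $m_1$ be the new number of positions. Let the integer $B'$ exceed all $4a_i$ and all values of $|\sum a_iv_i-t|$ for the new equation. Add $B'i$ to $a_i$, and append twin positions $m_1+i$ with coefficients $B'(m_1+i)$ and sets $-V_g$. Subtract $B'm_1\sum_{i\le m_1}v_i$ from $t$; this sum does not depend on the arrangement. Solutions transfer in both directions as before, now modulo $B'$.

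Divide the coefficients by $B'$, the set elements by $B$, and $t$ by $BB'$. With $m=2m_1$ positions, we now have $a_i\in[i,i+\frac14]$, $|v|\le m$ and $|t|\le m^3$. Elements of one set are at least 1 apart. The ratios $r_i=a_{i+1}/a_i$ satisfy $r_i\le3$ and $r_i^2\ge1+3/(2m)$.

*The levels.* Put $\tau=m^{-20}$, $\tau'=\tau+2\tau^2$, $W=m^{14}$ and $o_i=Wa_i$. We specify $k=2m$ levels by quadratic functions $q$ of the intercept $X$ and the shifted slope $Y=\beta_1-3mWg$, where the block $g$ depends on the level.

For each $v\in V_g$ there is a value level with

$$\begin{aligned}q&=(1+\tau)(X-Y-v)^2-\tau X^2+\tau'Y^2\\&=\big(X-(1+\tau)(Y+v)\big)^2+\tau^2Y^2-\tau(1+\tau)(2vY+v^2).\end{aligned}\tag{A.1}$$

For $i<m$, link $i$ has $g=g(i+1)$. With $d=X-o_i$, $d'=Y-o_{i+1}$ and $e=d-r_id'$, its function is

$$\begin{aligned}q&=(1-\tau)e^2+\tau(X^2-o_i^2)-\tau'(Y^2-o_{i+1}^2)\\&=e^2+2\tau r_ied'+(\tau r_i^2-\tau')d'^2+2\tau o_ie-4\tau^2o_{i+1}d'.\end{aligned}$$

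Link $m$ has $g=1$. With $d=X-o_m$, $d'=Y-o_1$ and $e=d-t/a_m$, its function is

$$q=(1-\tau)e^2+d'^2+\tau(X^2-o_m^2)-\tau'(Y^2-o_1^2).$$

We have $\tau o_m=O(m^{-5})$ and $\tau W|t|\le m^{-3}$. Completing squares shows that, for large $m$, every link satisfies

$$q\ge e^2/2+m^{-21}d'^2-O(m^{-3}). \tag{A.2}$$

*The observations.* Up to an additive constant, each $q$ equals

$$(\beta_0+\bar x\beta_1-\bar y)^2+\vartheta(\beta_1-\zeta)^2$$

with rational parameters, $|\bar x|\le3$ and $m^{-40}\le\vartheta\le1$. Every positive integer can be written as a sum of four squares in randomized polynomial time (Rabin and Shallit (1986)). So we can find rationals with $s_1^2+\dots+s_4^2=4\vartheta$.

The eight observations $(\bar x\pm s_l,\ \bar y\pm s_l\zeta)$, with matching signs, have residual sum of squares $8q$ plus a constant. Each block of $Z^TZ/8$ has trace at most 11 and determinant $\vartheta$. The condition number is therefore at most $121m^{40}\le k^{40}$. After all responses are multiplied by a suitable power of two, minimizing (2.1) amounts to minimizing $\sum q+\Lambda\,df$ with $m^4\le\Lambda\le4m^4$.

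*The minimizers.* Call $\beta$ *regular* if there are an arrangement $v$ and numbers $X_i=o_i+d_i$, $Y_i=o_i+d_i'$ such that the level of $v_i$ has $(X_i,Y_i)$ and link $i$ has $(X_i,Y_{i+1})$, with $Y_{m+1}=Y_1$. For regular $\beta$ the terms $\tau X_i^2$ and $\tau'Y_i^2$ cancel between levels. With $q_0=2\tau^2\sum o_i^2=O(m^{-9})$, this leaves

$$\begin{aligned}\sum q=q_0&+(1+\tau)\sum_i(d_i-d_i'-v_i)^2+(1-\tau)\sum_{i<m}(d_i-r_id_{i+1}')^2\\&+(1-\tau)(d_m-t/a_m)^2+d_1'^2 .\end{aligned}\tag{A.3}$$

The squares can all vanish if and only if $\sum a_iv_i=t$. Hence the minimum of the criterion is at most $q_0+2m\Lambda$.

Let $\beta$ be a minimizer. By (A.1) and (A.2), every $q$ is at least $-2m^2$. So $df(\beta)\le2m$, and every $q$ is $O(m^5)$. By (A.2), all links have $|d|,|d'|=O(m^{13})<W/10$.

Thus there is an intercept within $W/10$ of each $o_i$, and a slope within $W/10$ of each $o_i+3mWg(i)$. These $2m$ windows are disjoint and exclude zero. Each therefore holds exactly one value, no other nonzero values occur, $df(\beta)=2m$, and $\sum q\le q_0$.

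On value levels we now have $|Y|\le4m^2W$, so (A.1) gives

$$q\ge\big(X-Y-v+O(m^{-4})\big)^2-O(m^{-3}).$$

Together with (A.2) and $\sum q\le q_0$, this yields $|X-Y-v|=O(1/m)$ on every value level.

Suppose the level of $v\in V_g$ uses intercept window $i$ and slope window $i'$, with $a_0=g(0)=0$ for a zero slope. Then

$$|a_i-a_{i'}+3m(g-g(i'))|<1/4,$$

which forces $g(i')=g$ and $i=i'$. Elements of $V_g$ are at least 1 apart, so they use different positions. Thus $\beta$ is regular, and (A.3) shows that its arrangement is a solution. It is read off the fusions between value levels and links. The running time argument of Proposition 1 completes the proof. ∎
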